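# Distributed Learning with Selective State Space Models: A Short Proof via a Scalar Majorant

Claude

*Autonomous unpublished manuscript*

## Abstract

Piaseczny, Shisher, Wang and Brinton recently bounded the loss gradient of a stable selective state space model (SSM) uniformly in the sequence length, and derived convergence rates for federated training. Their proof solves separate recurrences for the hidden state, its Jacobian and its second derivative. We replace these by a one-line induction. Along any unit direction in parameter space, the output and its first two derivatives are dominated by those of one explicit scalar function, the steady state of a time-invariant recurrence. The gradient and smoothness bounds follow by differentiating that function. The resulting constants are the original ones with both model dimensions set to one, so the original statements follow at full strength. We also give one direct proof of the FedAvg and FedProx guarantees, treat multi-layer models, and show that the gradient bound is asymptotically attained.

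## 1 Introduction

Selective SSMs such as Mamba [2] process a sequence through a linear recurrence whose coefficients depend on the current token. The same weights act at every position, so a perturbation of the weights enters the state many times. Guarantees for gradient-based training require that these contributions stay bounded as the sequence grows.

Piaseczny et al. [1] established such control for stable selective SSMs. Their main theorem [1, Theorem 4.4] is an explicit gradient bound in terms of the weight norms and a stability factor $\rho<1$. Together with a smoothness bound, it yields their convergence rate for FedAvg [1, Theorem B.5 and Corollary 4.8].

**Research Gap.** The argument in [1] starts afresh for each derivative. It unrolls the state, estimates the Jacobians block by block, inserts these estimates into a second recurrence, and evaluates nested sums. Smoothness needs a third recurrence, and depth needs further ones. Yet every one of these recurrences is controlled by the same inequality $\rho<1$. This suggests the following question:

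> ***Can one estimate of the forward pass supply all the derivative bounds, with no loss in the constants?***

**Contributions.** We show that it can.

- **One induction for all derivative bounds.** If the transition and the input term are majorized by scalar functions $a$ and $b$, then every state is majorized by $\Phi=b/(1-a)$, because $a\Phi+b=\Phi$. This proves the main theorem of [1] without differentiating or unrolling the state recurrence. The smoothness and multi-layer bounds come from the same induction, and all dimension factors disappear.
- **A self-contained convergence analysis.** We derive the FedAvg and FedProx bounds together, under the hypotheses of [1] and with smaller numerical coefficients. No lemma of [1] and no external convergence theorem is used.

## 2 Related Work

**Sensitivity of Recurrent Models.** The closest work is [1], to which the model, the assumptions and the target statements are due. We know of no other proof of those statements. Miller and Hardt [3] proved Lipschitz and smoothness estimates for contractive recurrent models by comparing trajectories. Honarpisheh et al. [4] controlled parameter perturbations of selective SSMs by unrolling and telescoping, in order to obtain generalization bounds. Humphries and Midgley [5] bounded the response of a scalar selective cell to perturbations of its input and time scale, with no lower bound on the time scale. They apply the standard invariant-bound induction to the state and then to an error recurrence. Our induction is of the same kind, but its invariant is a function that carries the derivatives along with the state.

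**Majorants.** Dominating derivatives by those of the solution of a simpler equation is Cauchy's method of majorants. Mezzarobba [6] gives a modern account, including fixed-point equations. Dick, Feischl and Zehetgruber [7] use majorant series for input derivatives of feedforward networks. The rules in Appendix A.1 are classical. Our contribution is the closed-form majorant of the selective recurrence and the observation that it generates the constants of [1].

**Federated Optimization.** FedAvg is due to McMahan et al. [8] and FedProx to Li et al. [9]. The FedAvg bound in [1] invokes a theorem of Wang et al. [10], while its FedProx bound is proved separately. Appendix B is a condensed form of the usual descent-and-drift argument of [1, 10], and it follows [1] in measuring heterogeneity by total variation. We claim no new idea in that step.

## 3 System Model

**State Space Model.** The weights are $W=(W_\Delta,W_B,W_C,A)$, with $W_\Delta\in\mathbb R^{D\times D}$, $W_B,W_C\in\mathbb R^{N\times D}$ and $W_A:=A\in\mathbb R^N$. Given tokens $x_1,\dots,x_S\in\mathbb R^D$ and $h_0=0\in\mathbb R^{N\times D}$, the layer computes

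$$
\begin{aligned}
\Delta_t&=\operatorname{Softplus}(W_\Delta x_t), &
\bar A_t&=\exp(A\Delta_t^\top),\\
h_t&=\bar A_t\odot h_{t-1}+(W_Bx_t)(\Delta_t\odot x_t)^\top,\qquad &
y_t&=h_t^\top W_Cx_t .
\end{aligned}\tag{1}
$$

Here $\odot$, $\exp$ and $\operatorname{Softplus}(z)=\log(1+e^z)$ act entrywise. The input term in (1) is written $\bar B_t\operatorname{diag}(x_t)$ in [1]. An input-target pair $\xi=(x,y^*)$ has loss

$$\mathcal L^S(W;\xi)=\frac1S\sum_{t=1}^S\ell_t(y_t,y_t^*).$$

We write $\|\cdot\|_F$ for the Euclidean norm of all entries of a matrix or tuple, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry.

**Distributed Optimization Environment.** Client $k\in\{1,\dots,K\}$ has a distribution $\mathcal P_k$, an objective $\mathcal L_k=\mathbb E_{\xi\sim\mathcal P_k}\mathcal L^S(\cdot\,;\xi)$, and a weight $p_k\ge0$, with $\sum_kp_k=1$. The global objective is $f=\sum_kp_k\mathcal L_k$. In round $r<T$, every client starts from $W_k^{r,0}=W^r$ and takes $E$ steps, after which the server averages:

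$$
W_k^{r,e+1}=W_k^{r,e}-\eta\big(g_k^{r,e}+\mu(W_k^{r,e}-W^r)\big),\qquad W^{r+1}=\sum_kp_kW_k^{r,E}.\tag{2}
$$

Here $\eta>0$, and $g_k^{r,e}$ is the mean of $\Xi$ sampled sequence gradients at $W_k^{r,e}$. The case $\mu=0$ is FedAvg, and $\mu>0$ is FedProx.

## 4 Theoretical Analysis

We first state the gradient bound and then its consequences for (2). Appendix A proves the derivative bounds, Appendix B the convergence bounds, and Appendix C the multi-layer versions.

### 4.1 Gradient Norm Bound for Selective SSMs

Fix a set $\mathcal Z$ of admissible pairs with $\mathcal P_k(\mathcal Z)=1$ for all $k$. The following conditions are those of [1]. Each is required for all admissible pairs and all positions $t$.

**Definition 4.1 (Stability).** For $\gamma,\delta>0$, we write $W\in\mathcal S_{\gamma,\delta}$ if all entries of $A$ are at most $-\gamma$ and all entries of $\Delta_t$ are at least $\delta$. Put $\rho=e^{-\gamma\delta}$.

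**Assumption 4.2 (Loss regularity).** The token loss is $C^2$ in the prediction. At $y=y_t(W;x)$ it satisfies $\|\nabla_y\ell_t\|_2\le L_\ell$ and $\|\nabla_y^2\ell_t\|_2\le H_\ell$.

**Assumption 4.3 (Bounded inputs).** $\|x_t\|_2\le L_x$.

Given bounds $M_X\ge\|W_X\|_2$ for $X\in\{\Delta,B,C,A\}$, define a scalar counterpart of (1):

$$
\begin{aligned}
\tau(s)&=M_\Delta L_x+\log2+L_xs+\tfrac18L_x^2s^2,\\
a(s)&=\rho\,e^{(M_A+s)\tau(s)-M_A\tau(0)},\qquad b(s)=L_x^2(M_B+s)\tau(s),\\
\Phi(s)&=\frac{b(s)}{1-a(s)},\qquad Y(s)=L_x(M_C+s)\Phi(s).
\end{aligned}\tag{3}
$$

These functions stand for the time scale, the transition, the input term, the state and the output. Since $a(0)=\rho<1$, all are analytic near $s=0$.

**Theorem 4.4 (SSM Gradient Bound).** *Let $W\in\mathcal S_{\gamma,\delta}$ satisfy $\|W_X\|_2\le M_X$ and Assumptions 4.2 and 4.3. For every $S\ge1$ and every admissible $\xi$ of length $S$,*

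$$
\|\nabla_W\mathcal L^S(W;\xi)\|_F\;\le\;G_\star:=L_\ell Y'(0)\;\le\;\mathcal G_{\rm SSM}:=L_\ell L_x\Big(K_BK_\Delta\frac{\sqrt{ND}}{1-\rho}+M_C\frac{K_W}{1-\rho}\Big),
$$

*where $K_\Delta=M_\Delta L_x+\sqrt D\log2$, $K_B=M_BL_x^2$, and*

$$
K_W=ND\,K_BK_\Delta\big(K_\Delta+\sqrt DM_AL_x\big)\frac{\rho}{1-\rho}+L_x^2\sqrt NK_\Delta+L_x\sqrt DK_B .
$$

*Discussion.* With $M_X=\|W_X\|_2$, the outer inequality is exactly [1, Theorem 4.4]. The intermediate bound $G_\star$ does not contain $N$ or $D$. The proof is the elementary argument that $\|h_t\|\le\rho\|h_{t-1}\|+c$ implies $\|h_t\|\le c/(1-\rho)$, with the functions $a$ and $b$ in place of the numbers $\rho$ and $c$. The table shows what this single induction replaces.

| Quantity | Argument in [1] | Argument here |
|---|---|---|
| State | Unrolled products and a geometric sum | Induction (6), order 0 |
| Gradient | Block Jacobians, a second recurrence, nested sums | The same induction, order 1 |
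| Hessian | A third recurrence, with five terms | The same induction, order 2 |
| Depth | Input-output Jacobians, sums over paths, further recurrences | The same induction, with varying inputs |

### 4.2 Convergence Analysis

Let $\mathcal N_R(W^r)=\{W:\|W-W^r\|_F\le R\}$. The next two assumptions collect the hypotheses of [1, Theorem B.5].

**Assumption 4.5 (Stable neighborhoods).** Almost surely, for all $r<T$, all $k$ and all $0\le e\le E$,

$$W_k^{r,e}\in\mathcal N_R(W^r)\subseteq\mathcal S_{\gamma,\delta},\qquad \|W_X^r\|_2+R\le M_X .$$

Assumptions 4.2 and 4.3 hold throughout these neighborhoods. All constants are deterministic and independent of $r$. The initial point $W^0$ is deterministic, and $f\ge f^*>-\infty$.

**Assumption 4.6 (Sampling).** On these neighborhoods, each $\mathcal L_k$ is finite and differentiable, with $\nabla\mathcal L_k=\mathbb E_{\xi\sim\mathcal P_k}\nabla\mathcal L^S(\cdot\,;\xi)$. Given the past, all samples used at a local step are independent, and those of client $k$ have law $\mathcal P_k$.

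**Lemma 4.7 (Local smoothness).** *Under the hypotheses of Theorem 4.4,*

$$\|\nabla_W^2\mathcal L^S(W;\xi)\|_2\le L_\star:=H_\ell Y'(0)^2+L_\ell Y''(0)\le L_{{\rm SSM},R},$$

*where $L_{{\rm SSM},R}$ is the constant of [1, Lemma 4.7], recalled in (9). If these hypotheses hold throughout a convex set on which $\nabla\mathcal L_k=\mathbb E\nabla\mathcal L^S$, then all $\mathcal L_k$ and $f$ are $L_\star$-smooth on that set.*

Put $F_0=f(W^0)-f^*$, $P_2=\sum_kp_k^2$ and $\bar{\mathcal P}=\sum_kp_k\mathcal P_k$. With $\operatorname{TV}(P,P')=\sup_{\mathcal A}|P(\mathcal A)-P'(\mathcal A)|$, let $\mathcal H_{\rm TV}=\sum_kp_k\operatorname{TV}(\mathcal P_k,\bar{\mathcal P})^2$.

**Theorem 4.8 (FedAvg and FedProx convergence).** *Suppose Assumptions 4.5 and 4.6 hold. Let $G\ge G_\star$, $L\ge L_\star$ and $\mu\ge0$. If $\eta EL\le\frac12$ and $12\eta^2(L+\mu)^2E(E-1)\le1$, then*

$$
\frac1T\sum_{r<T}\mathbb E\|\nabla f(W^r)\|_F^2\le\frac{7F_0}{3\eta ET}+\frac{7\eta LG^2P_2}{3\,\Xi}+\eta^2(L+\mu)^2G^2(E-1)\Big(\frac2\Xi+8E\,\mathcal H_{\rm TV}\Big).\tag{4}
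$$

**Corollary 4.9 (FedAvg convergence rate).** *Let $M_R=(1+M_B)(1+M_C)(1+M_\Delta)(1+M_\Delta+M_A)$. Under the hypotheses of Theorem 4.8 with $\mu=0$, the left side of (4) is*

$$
\mathcal O\!\left(\frac{F_0}{\eta ET}+\frac{\eta M_R^4}{\Xi(1-\rho)^8}+\frac{\eta^2M_R^6(E-1)}{(1-\rho)^{12}}\Big(\frac1\Xi+E\,\mathcal H_{\rm TV}\Big)\right),
$$

*with an implicit constant depending only on $L_x$, $L_\ell$ and $H_\ell$.*

*Discussion.* The four numerical coefficients in (4) are $(\frac73,\frac73,2,8)$. Those in [1] are $(4,4,6,48)$ for FedAvg and $(3,3,3,24)$ for FedProx, under the same step-size conditions. Taking $\mu=0$, $G=\mathcal G_{\rm SSM}$ and $L=L_{{\rm SSM},R}$ therefore proves [1, Theorem B.5]. The FedProx result [1, Theorem B.6] uses a reduced radius, which we recover in Appendix B.3. Corollary 4.9 is [1, Corollary 4.8], with $N$ and $D$ removed from the implicit constant.

## 5 Tightness of the Derived Bound

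An exactly solvable example shows that $G_\star$ cannot be lowered by a constant factor in any dimension. It is an instance of the growth of sensitivity with memory studied by Zucchet and Orvieto [11].

**Setup.** Fix $N,D$ and $M_B,M_C>0$. With $e_1$ the first basis vector of the appropriate space, take

$$x_t=L_xe_1,\quad W_\Delta=0,\quad W_B=M_Be_1e_1^\top,\quad W_C=M_Ce_1e_1^\top,\quad A=-\gamma\mathbf 1,\quad \ell_t(y)=L_\ell\langle e_1,y\rangle .$$

We may then use $\delta=\log2$, $M_\Delta=0$ and $M_A=\gamma\sqrt N$.

**Results and Discussion.** With $c=L_\ell M_BM_CL_x^3$, equation (1) gives $\ell_t=c\,\delta\sum_{m=0}^{t-1}e^{m\delta A_1}$. Hence

$$\lim_{S\to\infty}\frac{\partial\mathcal L^S}{\partial A_1}=\frac{c\,\delta^2\rho}{(1-\rho)^2}.$$

By (7) below, $G_\star\sim c\,\delta^2/(1-\rho)^2$ as $\gamma\to0$. Thus $\|\nabla\mathcal L^S\|_F/G_\star\to1$ when first $S\to\infty$ and then $\gamma\to0$. In the same limit, $\mathcal G_{\rm SSM}/G_\star\to ND^2$. We make no optimality claim for the federated rate.

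## 6 Conclusion

A stable selective SSM is dominated, together with its first two parameter derivatives, by the steady state of a scalar recurrence. This comparison proves the gradient and smoothness bounds of [1] at once and removes their dimension factors. The federated guarantees then follow from one drift estimate and one descent estimate.

### AI use statement

This manuscript, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

### Reproducibility Statement

The appendices contain the complete proofs. No statement depends on numerical computation.

## References

[1] A. Piaseczny, M. K. C. Shisher, S. Wang and C. G. Brinton. Distributed learning with selective state space models: Architecture-aware convergence analysis. arXiv:2610.02659, 2026.

[2] A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. *COLM*, 2024.

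[3] J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019. arXiv:1805.10369.

[4] A. Honarpisheh, M. Bozdag, O. Camps and M. Sznaier. Generalization error analysis for selective state-space models through the lens of attention. *NeurIPS*, 2025. arXiv:2502.01473.

[5] J. Humphries and D. Midgley. A log-timescale perturbation bound for selective state space models at every sequence length. arXiv:2611.21952, 2026.

[6] M. Mezzarobba. Rounding error analysis of linear recurrences using generating series. arXiv:2011.00827, 2020.

[7] J. Dick, M. Feischl and F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526, 2026.

[8] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[9] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

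[10] J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

[11] N. Zucchet and A. Orvieto. Recurrent neural networks: vanishing and exploding gradients are not the end of the story. arXiv:2405.21064, 2024.

# Appendix

## A Selective SSM Gradient Bound Proof

### A.1 Majorants

For a scalar function $\phi$, write $\phi_j=\phi^{(j)}(0)$. For a $C^2$ curve $F(s)$ in a normed space, write

$$F\ll\phi\quad\text{if}\quad\|F^{(j)}(0)\|\le\phi_j\ \text{ for }j=0,1,2 .$$

The norm is Euclidean (Frobenius) unless stated otherwise, and $\ll_{\max}$ refers to $\|\cdot\|_{\max}$. Suppose $F\ll\phi$.

- **Sums.** If $V\ll\psi$, then $F+V\ll\phi+\psi$.
- **Products.** If $V\ll\psi$ and $*$ is bilinear with $\|v*w\|\le\|v\|\|w\|$, then $F*V\ll\phi\psi$.
- **Composition.** If $F$ is scalar and $|g^{(j)}(F(0))|\le\psi_j$ for $j=0,1,2$, then $g\circ F\ll\psi\circ(\phi-\phi_0)$.

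Each rule is the triangle inequality applied to the sum, Leibniz or chain rule, all of which have nonnegative coefficients. The product rule covers outer products and matrix-vector products. It also covers entrywise products, since $\|v\odot w\|_F\le\|v\|_{\max}\|w\|_F$.

### A.2 Scalar Majorant Lemma and Proof

**Lemma A.1.** *Under the hypotheses of Theorem 4.4, let $\|U\|_F\le1$ and run (1) with weights $W+sU$. Then $y_t\ll Y$ for every $t$.*

**Proof of Lemma A.1:** Regard every quantity in (1) as a function of $s$. Each block of $U$ has spectral norm at most one, so

$$A\ll M_A+s,\qquad W_Xx_t\ll L_x(M_X+s)\quad(X=\Delta,B,C).$$

The same relations then hold for $\ll_{\max}$. We obtain in turn

$$
\Delta_t\ll_{\max}\tau,\qquad \bar A_t\ll_{\max}a,\qquad (W_Bx_t)(\Delta_t\odot x_t)^\top\ll b.\tag{5}
$$

For the first, Softplus and its first two derivatives at $z$ are bounded in absolute value by $|z|+\log2$, $1$ and $\frac14$, so we compose with $\psi(u)=\tau_0+u+u^2/8$. For the second, each entry of $A\Delta_t^\top$ is majorized by $(M_A+s)\tau$ and is at most $\log\rho$ at $s=0$, so we compose with $\psi(u)=\rho e^u$. The third is the product rule.

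The function $\Phi=b\sum_{m\ge0}a^m$ has nonnegative Taylor coefficients, so $h_0=0\ll\Phi$. If $h_{t-1}\ll\Phi$, then (1) and (5) give

$$
h_t\ll a\Phi+b=\Phi.\tag{6}
$$

Hence $h_t\ll\Phi$ for all $t$, and $y_t=h_t^\top W_Cx_t\ll L_x(M_C+s)\Phi=Y$. ∎

Stability was used only at $s=0$. The line $W+sU$ need not stay in $\mathcal S_{\gamma,\delta}$.

### A.3 Proof of Theorem 4.4

Lemma A.1 and Assumption 4.2 give $|\frac{d}{ds}\ell_t|\le L_\ell Y_1$ at $s=0$. Averaging over $t$ and maximizing over $U$ gives $\|\nabla\mathcal L^S\|_F\le G_\star$.

Differentiating the scalar functions (3) gives

$$
Y_1=L_x(\Phi_0+M_C\Phi_1),\qquad \Phi_0=\frac{K_B\tau_0}{1-\rho},\qquad \Phi_1=\frac{a_1\Phi_0+b_1}{1-\rho},\tag{7}
$$

where $a_1=\rho(\tau_0+M_AL_x)$ and $b_1=L_x^2\tau_0+L_xK_B$. Setting $N=D=1$ in the formulas of the theorem turns $K_\Delta$ into $\tau_0$ and $K_W$ into $a_1\Phi_0+b_1$. It therefore turns $\mathcal G_{\rm SSM}$ into $G_\star$. Those formulas are nondecreasing in $N$ and $D$, so $G_\star\le\mathcal G_{\rm SSM}$. ∎

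### A.4 Proof of Lemma 4.7

By Lemma A.1, at $s=0$,

$$\Big|\frac{d^2\ell_t}{ds^2}\Big|=\big|\langle y_t',\nabla_y^2\ell_t\,y_t'\rangle+\langle\nabla_y\ell_t,y_t''\rangle\big|\le H_\ell Y_1^2+L_\ell Y_2=L_\star .$$

The Hessian of $\mathcal L^S$ is symmetric, so averaging over $t$ and maximizing over $U$ bounds its operator norm by $L_\star$. Integrating along segments and taking expectations gives the smoothness of $\mathcal L_k$ and $f$.

To compare constants, differentiate (3) once more:

$$
Y_2=L_x(M_C\Phi_2+2\Phi_1),\qquad \Phi_2=\frac{a_2\Phi_0+2a_1\Phi_1+b_2}{1-\rho},\tag{8}
$$

where $a_2=\rho\big[(\tau_0+M_AL_x)^2+2L_x+\frac14M_AL_x^2\big]$ and $b_2=2L_x^3+\frac14M_BL_x^4$. The constant of [1] is

$$
L_{{\rm SSM},R}=H_\ell L_x^2(H_R+M_CJ_R)^2+L_\ell L_x(M_CM_{H_{2,R}}+2J_R).\tag{9}
$$

Here $H_R=\sqrt{ND}K_BK_\Delta/(1-\rho)$ and $J_R=K_W/(1-\rho)$, and $M_{H_{2,R}}$ is the expression for $\Phi_2$ with $(\tau_0,\Phi_0,\Phi_1)$ replaced by $(K_\Delta,H_R,J_R)$. Since $\tau_0\le K_\Delta$, $\Phi_0\le H_R$ and $\Phi_1\le J_R$, we have $L_\star\le L_{{\rm SSM},R}$. ∎

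## B Convergence of Federated SSM Training

### B.1 Proof of Theorem 4.8

All norms in this proof are $\|\cdot\|_F$. Fix a round $r$, let $\mathbb E_r$ denote expectation given the history before it, and put $g=\nabla f(W^r)$. The convex set $\mathcal N_R(W^r)$ contains the local iterates and $W^{r+1}$. On this set, sequence gradients are bounded by $G$ (Theorem 4.4), and all $\mathcal L_k$ and $f$ are $L$-smooth (Lemma 4.7). In particular, all expectations below are finite.

Since $\nabla\mathcal L_k-\nabla f=\int\nabla\mathcal L^S\,d(\mathcal P_k-\bar{\mathcal P})$ has norm at most $2G\operatorname{TV}(\mathcal P_k,\bar{\mathcal P})$, the variance identity gives

$$\sum_kp_k\|\nabla\mathcal L_k(W^r)\|^2\le\|g\|^2+4G^2\mathcal H_{\rm TV}.\tag{10}$$

Write the local direction in (2) as $\nabla\mathcal L_k(W^r)+\beta_k^e+\varepsilon_k^e$, where

$$\beta_k^e=\nabla\mathcal L_k(W_k^{r,e})-\nabla\mathcal L_k(W^r)+\mu(W_k^{r,e}-W^r),\qquad \varepsilon_k^e=g_k^{r,e}-\nabla\mathcal L_k(W_k^{r,e}).$$

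Smoothness gives $\|\beta_k^e\|\le(L+\mu)\|W_k^{r,e}-W^r\|$. By Assumption 4.6, the noises $\varepsilon_k^e$ are centered and pairwise orthogonal under $\mathbb E_r$, with second moments at most $\sigma^2:=G^2/\Xi$. Put

$$
\mathcal B=\frac1E\sum_{e<E}\sum_kp_k\mathbb E_r\|\beta_k^e\|^2,\qquad \mathcal V=4G^2\mathcal H_{\rm TV}+\frac{\sigma^2}E,\qquad \alpha=\eta^2(L+\mu)^2E(E-1)\le\frac1{12}.
$$

**Drift.** Summing the local steps gives

$$W_k^{r,e}-W^r=-\eta\Big(e\nabla\mathcal L_k(W^r)+\sum_{j<e}\beta_k^j+\sum_{j<e}\varepsilon_k^j\Big).$$

Apply $\sum_kp_k\mathbb E_r\|\cdot\|^2$ to each of the three terms in parentheses. The first gives at most $eE(\|g\|^2+4G^2\mathcal H_{\rm TV})$ by (10). The second gives at most $eE\mathcal B$ by Cauchy–Schwarz. The third gives at most $e\sigma^2$ by orthogonality. Hence

$$\sum_kp_k\mathbb E_r\|\beta_k^e\|^2\le3\eta^2(L+\mu)^2eE\,(\|g\|^2+\mathcal B+\mathcal V).$$

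Averaging over $0\le e<E$ gives $\mathcal B\le\frac32\alpha(\|g\|^2+\mathcal B+\mathcal V)$. Since $\frac32\alpha\le\frac18$,

$$\mathcal B\le\tfrac17\|g\|^2+\tfrac{12}7\alpha\mathcal V.\tag{11}$$

**Descent.** Let a bar denote the average $\frac1E\sum_{e<E}\sum_kp_k$. Then $W^{r+1}-W^r=-\eta E(g+\bar\beta+\bar\varepsilon)$, where

$$\mathbb E_r\bar\varepsilon=0,\qquad \mathbb E_r\|\bar\varepsilon\|^2\le\sigma^2P_2/E,\qquad \mathbb E_r\|\bar\beta\|^2\le\mathcal B .$$

Using smoothness, then $\eta EL\le\frac12$, and then (11), we obtain

$$
\begin{aligned}
\frac{\mathbb E_rf(W^{r+1})-f(W^r)}{\eta E}
&\le\mathbb E_r\Big[-\langle g,g+\bar\beta\rangle+\eta EL\big(\|g+\bar\beta\|^2+\|\bar\varepsilon\|^2\big)\Big]\\
&\le\tfrac12(\mathcal B-\|g\|^2)+\eta L\sigma^2P_2\\
&\le-\tfrac37\|g\|^2+\tfrac67\alpha\mathcal V+\eta L\sigma^2P_2 .
\end{aligned}
$$

Take expectations, average over $r<T$, use $f(W^T)\ge f^*$, and multiply by $\frac73$. This gives (4). ∎

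### B.2 Proof of Corollary 4.9

Let $m=1+M_\Delta+M_A$ and $\nu=(1+M_B)(1+M_\Delta)$. For $j\le2$ we have $a_j=\mathcal O(m^j)$ and $b_j=\mathcal O(\nu)$. Equations (7) and (8) then give $\Phi_j=\mathcal O\big(\nu m^j(1-\rho)^{-j-1}\big)$. Since $M_R=(1+M_C)\nu m\ge m$,

$$G_\star=\mathcal O\big(M_R(1-\rho)^{-2}\big),\qquad L_\star=\mathcal O\big(M_R^2(1-\rho)^{-4}\big).$$

The step-size conditions for $L$ imply those for $L_\star$. Apply (4) with $G_\star$ and $L_\star$, and use $P_2\le1$. ∎

### B.3 The Reduced FedProx Radius

Suppose Assumptions 4.5 and 4.6 hold and $0<\eta\mu\le1$. By (2) and Theorem 4.4,

$$\|W_k^{r,e+1}-W^r\|_F\le(1-\eta\mu)\|W_k^{r,e}-W^r\|_F+\eta\,\mathcal G_{\rm SSM}.$$

Therefore

$$\|W_k^{r,e}-W^r\|_F\le\min\Big\{R,\ \frac{\mathcal G_{\rm SSM}}\mu\big[1-(1-\eta\mu)^e\big]\Big\}.$$

Let $R_\mu$ be the right side at $e=E$. All local iterates and $W^{r+1}$ lie in $\mathcal N_{R_\mu}(W^r)$, so Assumption 4.5 holds with radius $R_\mu$ and bounds $M_X-R+R_\mu$. Theorem 4.8 applied to these data gives [1, Theorem B.6].

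## C Multi-Layer Selective SSM Proofs

Consider $Q$ layers with $x_t^{(1)}=x_t$ and $x_t^{(q+1)}=y_t^{(q)}$. As in [1, Appendix C], assume the following at the given weights $W$. The inputs of layer $q$ have norm at most $L_{x,q}$, the layer is stable on these inputs with factor $\rho_q$, and its block norms are at most $M_{X,q}$. Assumption 4.2 holds at the last output.

The only change from Appendix A is that the inputs of a layer now depend on $s$. Fix a layer and drop its index. Suppose its perturbation has norm at most $\epsilon$ and its inputs satisfy $x_t\ll\chi:=L_x+\theta s+\frac12\omega s^2$. The product rule, with the spectral norm on matrices, gives $W_Xx_t\ll(M_X+\epsilon s)\chi$. Put

$$
\begin{aligned}
u&=(M_\Delta+\epsilon s)\chi-M_\Delta L_x, & \tilde\tau&=\tau_0+u+u^2/8,\\
\tilde a&=\rho\,e^{(M_A+\epsilon s)\tilde\tau-M_A\tau_0}, & \tilde b&=(M_B+\epsilon s)\chi^2\tilde\tau .
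\end{aligned}
$$

The same two compositions and the product rule prove (5) with $\tilde\tau,\tilde a,\tilde b$. Induction (6) then gives

$$y_t\ll\tilde Y:=(M_C+\epsilon s)\chi\,\tilde\Phi,\qquad \tilde\Phi:=\tilde b/(1-\tilde a).\tag{12}$$

Differentiating these scalar functions gives $\tilde\Phi_1=\epsilon\Phi_1+\Lambda\theta/(1-\rho)$ and $\tilde Y_1=\epsilon Y_1+\kappa\theta$, where

$$\Lambda=\rho M_AM_\Delta\Phi_0+M_BL_x(2\tau_0+L_xM_\Delta),\qquad \kappa=M_C\Big(\Phi_0+\frac{L_x\Lambda}{1-\rho}\Big).$$

Write $Y_{1,q}$ and $\kappa_q$ for the values of $Y_1$ and $\kappa$ in layer $q$. Starting from $\Theta_0=\Omega_0=0$, define $\Theta_q=(Y_{1,q}^2+\kappa_q^2\Theta_{q-1}^2)^{1/2}$. Let $\Omega_q$ be the value of $\tilde Y_2$ in layer $q$ at $(\epsilon,\theta,\omega)=(1,\Theta_{q-1},\Omega_{q-1})$.

**Theorem C.1 (Multi-layer bounds).** *For every admissible pair, the sequence loss of the $Q$-layer model satisfies*

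$$\|\nabla\mathcal L^S\|_F\le L_\ell\Theta_Q=L_\ell\Big(\sum_{q=1}^QY_{1,q}^2\prod_{q'>q}\kappa_{q'}^2\Big)^{1/2},\qquad \|\nabla^2\mathcal L^S\|_2\le H_\ell\Theta_Q^2+L_\ell\Omega_Q .$$

**Proof of Theorem C.1:** Let $U$ be a unit perturbation of all weights, and put $n_q=\|(U^{(1)},\dots,U^{(q)})\|_F\le1$. We claim that the first two derivatives of $x_t^{(q+1)}$ at $s=0$ have norms at most $\Theta_qn_q$ and $\Omega_q$.

For $q=0$ both derivatives vanish. For the inductive step, apply (12) with $(\epsilon,\theta,\omega)=(\|U^{(q)}\|_F,\Theta_{q-1}n_{q-1},\Omega_{q-1})$. By Cauchy–Schwarz, the first derivative has norm at most

$$Y_{1,q}\|U^{(q)}\|_F+\kappa_q\Theta_{q-1}n_{q-1}\le\Theta_qn_q .$$

Applying (12) with $(1,\Theta_{q-1},\Omega_{q-1})$ bounds the second derivative by $\Omega_q$. The bounds on the loss follow from the chain rule, as in Appendices A.3 and A.4. ∎

**Comparison with [1].** At $\epsilon=1$, the remaining derivatives in (12) are

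$$
\begin{aligned}
\tilde\tau_1&=L_x+M_\Delta\theta,\qquad \tilde\tau_2=\tfrac14\tilde\tau_1^2+2\theta+M_\Delta\omega,\\
\tilde a_1&=\rho(\tau_0+M_A\tilde\tau_1),\qquad \tilde a_2=\rho\big[(\tau_0+M_A\tilde\tau_1)^2+2\tilde\tau_1+M_A\tilde\tau_2\big],\\
\tilde b_2&=(2\theta+M_B\omega)\tau_0L_x+2(L_x+M_B\theta)(L_x\tilde\tau_1+\tau_0\theta)+M_BL_x(L_x\tilde\tau_2+2\tilde\tau_1\theta+\tau_0\omega).
\end{aligned}
$$

Thus $\tilde a_2\Phi_0+2\tilde a_1\tilde\Phi_1+\tilde b_2=\mathcal E+\Lambda\omega$, where $\mathcal E$ is the value of the left side at $\omega=0$. It follows that

$$\tilde Y_2=\frac{M_CL_x\mathcal E}{1-\rho}+2(L_x+M_C\theta)\tilde\Phi_1+2\Phi_0\theta+\kappa\omega .$$

Our $\Lambda,\kappa,\mathcal E,\Theta_q,\Omega_q$ are therefore the corresponding constants of [1, Theorem C.3 and Lemma C.4] with $N=D=1$. Those constants are nondecreasing in $N$ and $D$, so Theorem C.1 implies both results.

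Appendix B.1 uses the model only through gradient and smoothness bounds on a convex neighborhood. It therefore applies to products of layerwise balls, and Appendix B.3 applies to each layer separately. This proves the multi-layer FedAvg and FedProx guarantees [1, Corollaries C.8 and C.9].
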